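\documentclass[aps,pre,onecolumn,notitlepage,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\Kf}{K\hspace{-0.8mm}f}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Var}{\mathrm{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Optimal Robustness of Planar Synchronous Networks with Coordination Number 3, 4 or 6: Generalized Kirchhoff Indices and Shortcuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The average linear response of synchronized oscillators to local disturbances is measured by the generalized Kirchhoff indices $\Kf_p$ of their coupling network. We minimize these indices over all planar networks of $n\to\infty$ nodes in which each node has at most $z=3$, $4$ or $6$ neighbors, with couplings adding up to at most $B$. We find the asymptotic minimum for every real $p\ge1$. For $p=2$ it is $n^3/(4\pi\sigma)^2$, where $\sigma=(B/z)\cot(\pi/z)$. A single sequence of networks is optimal for all $p$, and optimality for one $p>1$ forces the low-lying spectrum to be that of a round sphere. These results follow from a bound on all partial sums of inverse Laplacian eigenvalues. That bound also gives the optimal damping-weighted response to slow, balanced exponential pulses, for arbitrary inertia and for any damping of which each node holds a vanishing share. Finally, when $q=o(n)$ shortcuts of arbitrary strength may be added, the minimum of $\Kf_1$ is asymptotic to $(n^2/4\pi\sigma)\ln[n/(q+1)]$.
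\end{abstract}

\maketitle

\section{Introduction}

Many systems that rely on synchrony, such as transmission grids and arrays of superconducting junctions, are built on a surface. Their coupling networks have few crossings, and each node supports only a limited amount of coupling. A designer then needs to know (i) how robust a planar network can be, and which network is best, and (ii) how much is gained by adding a few long-range lines.

Quadratic performance measures turn these questions into spectral ones~\cite{Bam12,Sia16,Poo17,Tyl18}. Tyloo and Jacquod~\cite{Tyl19} showed that, for oscillators with homogeneous parameters, the average angle response is proportional to the Kirchhoff index $\Kf_1$ for short perturbations and to its generalization $\Kf_2$ for long ones. They observed that the two indices may rank networks in opposite orders, and that both drop when edges are rewired as in the small-world model~\cite{Wat98}. Their work leaves open how low the indices can go, whether one network can be best on all time scales, and what happens with heterogeneous inertia and damping.

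On a fixed graph, the weights minimizing $\Kf_1$ are found by convex programming~\cite{Gho08}. When the planar graph is also free, there are bounds on the algebraic connectivity~\cite{Spi07,Plu20}, on higher eigenvalues~\cite{Kel11,Ami18} and on resistance distances~\cite{Jon00}. For bounded degrees they give the minimal $\Kf_p$ up to a constant factor. The honeycomb, square and triangular lattices were proposed as extremal planar graphs for the related cover time problem~\cite{Dem04}. For $p>1$, however, choosing the lattice is not enough, because the leading term of $\Kf_p$ also depends on the overall shape of the network.

Here we answer question (i) to leading order for every $\Kf_p$ with $p\ge1$, and question (ii) for $\Kf_1$, for maximal coordination number $3$, $4$ or $6$ and a given coupling budget per node. The answers are Theorems~\ref{th:kf} and~\ref{th:sw}. Our lower bounds hold for any coordination number. The argument has three steps. First, we replace each node by a cyclic polygon and thereby compare the network with a membrane on the sphere. Comparisons of this type, up to constant factors, appear in Ref.~\cite{Ami18}, and our polygons come from the theory of rhombic lattices~\cite{Duf68,Ken02}. Second, we show that the round membrane minimizes all partial sums of inverse eigenvalues. For three modes this is Hersch's theorem~\cite{Her70}. The regularized sum over all modes is treated in Ref.~\cite{Mor96}, and a Dirichlet analogue in Ref.~\cite{Lau98}. Third, we treat shortcuts by finding a large set of nodes that is electrically remote from all of them.

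Section~\ref{sec:def} introduces the indices and the class of networks. Section~\ref{sec:dyn} calculates the response of heterogeneous oscillators to a pulse. Section~\ref{sec:global} determines the optimal planar networks. Section~\ref{sec:sw} deals with local vulnerabilities and shortcuts, and Section~\ref{sec:end} summarizes the results and their limits.

\section{Kirchhoff Indices and Planar Networks}\label{sec:def}

Consider $n$ nodes with symmetric couplings $b_{ij}\ge0$ and Laplacian $\LL$. The quadratic form of $\LL$ is $\E({\bm f})=\sum_{i<j}b_{ij}|f_i-f_j|^2$, and we also use it for vector-valued $f_i$. For a connected network with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, the generalized Kirchhoff indices are~\cite{Kle93,Tyl18}
\begin{equation}
\Kf_p=n\sum_{\alpha\ge2}\lambda_\alpha^{-p}.
\end{equation}
The vulnerability of node $k$ to short perturbations is the diagonal element $\LL^\dagger_{kk}=C_1^{-1}(k)-n^{-2}\Kf_1$ of the pseudoinverse, where $C_1$ is the resistance centrality~\cite{Tyl19}. Its average over $k$ is $n^{-2}\Kf_1$.

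For $3\le z\le\infty$, let $\mathcal N(z,B)$ be the class of planar networks in which every node $i$ has at most $z$ neighbors and $\sum_jb_{ij}\le B$. We associate with it the conductivity
\begin{equation}
\sigma=\frac Bz\cot\frac\pi z ,\qquad \sigma=\frac B\pi\ \text{ for } z=\infty .
\end{equation}
In all cases $B/\sigma\le3\sqrt3$.

To allow for heterogeneous damping we give the nodes weights $\mu_i>0$ with $\sum_i\mu_i=1$, and write $\mu_{\max}=\max_i\mu_i$. Let $x_1\ge\dots\ge x_{n-1}$ be the eigenvalues of the variance $\Var_\mu$ relative to the form $\E/\sigma$, on vectors modulo constants. For uniform weights,
\begin{equation}\label{eq:x}
x_j=\frac{\sigma}{n\lambda_{j+1}},\qquad \Kf_p=n\Big(\frac n\sigma\Big)^p\sum_jx_j^p .
\end{equation}
Ky Fan's principle~\cite{Mar11} states that
\begin{equation}\label{eq:fan}
\sum_{j\le N}x_j=\max\sum_{j\le N}\Var_\mu({\bm f}^j),
\end{equation}
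where the maximum is over families whose Gram matrix for $\E/\sigma$ is at most the identity. It is attained by an orthonormal family.

On the sphere $S^2$, the role of $\E/\sigma$ is played by the conformally invariant integral $\D(f)=\int|\nabla f|^2$. For a probability measure $\nu$ we set
\begin{equation}
S_N(\nu)=\sup\sum_{j\le N}\Var_\nu(f^j),
\end{equation}
over smooth $\D$-orthonormal families. For the uniform probability measure $\omega$, one has $S_N(\omega)=s_N\equiv y_1+\dots+y_N$. Here $y_1\ge y_2\ge\dots$ lists the numbers
\begin{equation}
\frac1{4\pi l(l+1)},\quad l=1,2,\dots,\quad\text{each repeated $2l+1$ times.}
\end{equation}
Thus $c/j\le y_j\le C/j$ and $s_N=(4\pi)^{-1}\ln N+O(1)$. Throughout, $c$ and $C$ are positive absolute constants whose values may change from line to line.

For a measure $\eta$ of total mass zero we write $\|\eta\|^2=\sup_f|\int f\,d\eta|^2/\D(f)$. We say that $\nu$ has finite energy if $\|\nu-\omega\|<\infty$.

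\section{Synchronized Oscillators under Pulse Perturbations}\label{sec:dyn}

\subsection{The linearized model}

The oscillators obey
\begin{equation}
m_i\ddot\theta_i+d_i\dot\theta_i=P_i-\sum_jb_{ij}\sin(\theta_i-\theta_j),
\end{equation}
with arbitrary inertia $m_i\ge0$ and damping $d_i>0$. We linearize about a synchronous state whose angle differences on edges are smaller than $\pi/2$. This multiplies each coupling by a cosine in $(0,1]$, which preserves both connectedness and the class $\mathcal N(z,B)$. Absorbing the cosines into $b_{ij}$, we obtain
\begin{equation}\label{eq:lin}
{\bm M}\,\delta\ddot{\bm\theta}+{\bm D}\,\delta\dot{\bm\theta}+\LL\,\delta{\bm\theta}=\delta{\bm P}(t),
\end{equation}
with ${\bm M}={\rm diag}\{m_i\}$ and ${\bm D}={\rm diag}\{d_i\}$. All dynamical statements below refer to Eq.~\eqref{eq:lin}.

\subsection{Performance measure for heterogeneous inertia and damping}

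Let $d_{\rm tot}=\sum_id_i$ and $\mu_i=d_i/d_{\rm tot}$. The system is initially at rest. At $t=0$ we apply a pulse to node $k$, balanced by all nodes in proportion to their damping, and we measure the response by
\begin{equation}\label{eq:P}
\mathcal P(k)=\sum_id_i\int_0^\infty\delta\theta_i^2\,dt,\qquad
\delta{\bm P}(t)={\bm a}\,e^{-t/\tau_0},\quad {\bm a}=\delta P_0({\bm e}_k-{\bm\mu}).
\end{equation}
Global robustness is measured by $\langle\mathcal P\rangle=\sum_k\mu_k\mathcal P(k)$. For homogeneous parameters the balancing merely removes the mean angle, so that $\mathcal P/d$ is the measure $\mathcal P_1^\infty$ of Ref.~\cite{Tyl19}, evaluated for this pulse.

The three matrices in Eq.~\eqref{eq:lin} need not commute. Nevertheless, the standard fluctuation--dissipation argument~\cite{Kub66} gives
\begin{equation}\label{eq:exact}
\mathcal P(k)=\frac{\tau_0^2}2\,{\bm a}^\top\Big[\LL^\dagger-\big(\LL+{\bm D}/\tau_0+{\bm M}/\tau_0^2\big)^{-1}\Big]{\bm a}.
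\end{equation}
To see this, let ${\bm u}(s)=({\bm M}s^2+{\bm D}s+\LL)^{-1}{\bm a}$ and $H(s)={\bm a}^\top{\bm u}(s)$. For ${\rm Re}\,s\ge0$ and $s\neq0$, the Hermitian part of ${\bm M}s+{\bm D}+\LL/s$ is at least ${\bm D}$, so that ${\bm u}=O(1/|s|)$. The residue of ${\bm u}$ at $s=0$ lies in the kernel of $\LL$. It vanishes, because $\sum_ia_i=0$ implies $\sum_i(m_is+d_i)u_i=0$. Hence $H$ is analytic in the closed right half-plane and $H(0)={\bm a}^\top\LL^\dagger{\bm a}$. At $s=i\Omega$ one has ${\bm u}^*{\bm D}{\bm u}=-{\rm Im}\,H(i\Omega)/\Omega$. Plancherel's theorem and the Kramers--Kronig relation therefore give
\begin{equation}
\mathcal P(k)=\int\frac{d\Omega}{2\pi}\,\frac{{\bm u}^*{\bm D}{\bm u}}{\Omega^2+\tau_0^{-2}},\qquad
H(s)=\int\frac{d\Omega}{\pi}\,\frac{\Omega^2\,{\bm u}^*{\bm D}{\bm u}}{\Omega^2+s^2}\quad(s\ge0).
\end{equation}
Thus $\mathcal P(k)=\tau_0^2[H(0)-H(1/\tau_0)]/2$, which is Eq.~\eqref{eq:exact}.

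Equation~\eqref{eq:exact} shows that inertia, however it is distributed, never lowers $\mathcal P(k)$. We drop ${\bm M}$ and expand in the eigenvectors belonging to the $x_j$ to obtain
\begin{equation}\label{eq:Pavg}
\langle\mathcal P\rangle\ge\frac{\delta P_0^2\tau_0^2}{2\sigma}\sum_jF_h(x_j),\qquad
F_h(x)=\frac{hx^2}{1+hx},\quad h=\frac{d_{\rm tot}}{\sigma\tau_0},
\end{equation}
with equality for ${\bm M}=0$. Like $x^p$ for $p\ge1$, the function $F_h$ is convex and increasing. All these measures are therefore controlled by the partial sums of the $x_j$.

\section{Global Robustness of Planar Networks}\label{sec:global}

\subsection{Spectral bounds and optimal Kirchhoff indices}

The partial sums obey the following two bounds.

\begin{theorem}\label{th:maj}
{\rm(a)} For every connected network in $\mathcal N(z,B)$, $3\le z\le\infty$, all weights $\mu$ and all $N\le n-1$,
\begin{equation}\label{eq:lower}
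\sum_{j\le N}x_j\ge s_N-CN\mu_{\max}.
\end{equation}
{\rm(b)} Let $z\in\{3,4,6\}$ and $\delta>0$. There is a constant $C_\delta$ such that, for every large $n$, some connected $n$-node network in $\mathcal N(z,B)$ satisfies, with uniform weights,
\begin{equation}\label{eq:upper}
\sum_{j\le N}x_j\le(1+\delta)s_N+C_\delta N/n\qquad\text{for all }N\le n-1 .
\end{equation}
\end{theorem}

They solve the design problem.

\begin{theorem}\label{th:kf}
Let $z\in\{3,4,6\}$, and consider connected networks in $\mathcal N(z,B)$ with $n\to\infty$.

{\rm(a)} For every real $p>1$,
\begin{equation}\label{eq:minKf}
\min\Kf_p=[1+o(1)]\;n\Big(\frac n{4\pi\sigma}\Big)^p\sum_{l\ge1}\frac{2l+1}{[l(l+1)]^p},
\end{equation}
while $\min\Kf_1=[1+o(1)]\,n^2\ln n/(4\pi\sigma)$. One sequence of networks attains these asymptotics for all $p\ge1$.

{\rm(b)} If a sequence attains Eq.~\eqref{eq:minKf} for one $p>1$, then $n\lambda_{j+1}/\sigma\to1/y_j$ for every $j$.

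{\rm(c)} Let the inertia be arbitrary, and suppose that $\max_id_i/d_{\rm tot}\to0$ and $\max_id_i/(\sigma\tau_0)\to0$. Then
\begin{equation}\label{eq:minP}
\langle\mathcal P\rangle\ge[1-o(1)]\,\frac{\delta P_0^2\tau_0^2}{8\pi\sigma}\sum_{l\ge1}\Big[\frac{2l+1}{l(l+1)}-\frac{2l+1}{l(l+1)+h/4\pi}\Big].
\end{equation}
For the same $n$, $d_{\rm tot}$ and $\tau_0$, this bound is asymptotically attained by suitable networks with uniform damping and no inertia.

The lower bounds in {\rm(a)} and {\rm(c)} hold for all $3\le z\le\infty$.
\end{theorem}

For $p=2$ the series in Eq.~\eqref{eq:minKf} telescopes to $1$, so that the optimum for long perturbations is $\Kf_2\simeq n^3/(4\pi\sigma)^2$. For comparison, an ordinary square grid with free boundaries has low-lying eigenvalues $\sigma\pi^2(a^2+b^2)/n$, with integers $a,b\ge0$. Its $\Kf_2$ exceeds the optimum for $z=4$ by the factor $16\pi^{-2}\sum_{(a,b)\neq0}(a^2+b^2)^{-2}\simeq4.2$. The rest of this section proves the two theorems.

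\subsection{From a network to a membrane}

Let $\beta_{ij}=\arctan(b_{ij}/\sigma)$. By concavity of the arctangent, every network in $\mathcal N(z,B)$ satisfies
\begin{equation}\label{eq:angle}
\sum_j\beta_{ij}\le\pi,\qquad\tan\beta_{ij}\le3\sqrt3 .
\end{equation}

\begin{lemma}\label{le:transfer}
For a connected planar network satisfying Eq.~\eqref{eq:angle}, there are nonatomic probability measures $\nu_1,\dots,\nu_n$ of finite energy on $S^2$ with the following property. For every smooth $f$, the vector ${\bm f}$ with components $f_i=\int f\,d\nu_i$ obeys
\begin{equation}\label{eq:transfer}
\E({\bm f})\le\sigma\D(f),\qquad\sum_i\Var_{\nu_i}(f)\le C\D(f).
\end{equation}
\end{lemma}

\begin{proof}
Consider a polygon $Q$ inscribed in a circle, whose sides $e$ subtend central angles $2\beta_e$. Triangulate it by diagonals. Let $g$ be continuous and linear on each triangle, with increment $I_e$ along side $e$. Then
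\begin{equation}\label{eq:cot}
\int_Q|\nabla g|^2=\frac12\sum_eI_e^2\cot\beta_e .
\end{equation}
Indeed, each side of each triangle contributes its squared increment times half the cotangent of the opposite angle. The angle opposite to $e$ is $\beta_e$. The two angles opposite to a diagonal add up to $\pi$, so their contributions cancel.

At node $i$, list the angles $\beta_{ij}$ in the cyclic order of a planar drawing. If their sum is less than $\pi$, complete it to $\pi$ with spare angles not exceeding $\pi/4$. Let $Q_i$ be the polygon with these angles, inscribed in the unit circle. Glue $Q_i$ to $Q_j$ along the side corresponding to the edge $ij$, which has the same length in both. Attach an open half-disk to each spare side, and delete all corners.

The result is a flat surface homeomorphic to a thin neighborhood of the plane graph. By Koebe's uniformization theorem it is conformally equivalent to a domain in $S^2$, with which we identify it. Let $\nu_i$ be the probability measure on $\partial Q_i$ that is uniform on each side $e$ and gives it a mass proportional to $\tan\beta_e$.

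Let $f_e$ be the mean of $f$ on a side $e$ of $Q_i$, and set
\begin{equation}
I_e=2\tan\beta_e\,(f_e-f_i),\qquad\Sigma_i=2\sum_e\tan\beta_e\,(f_e-f_i)^2 .
\end{equation}
The $I_e$ add up to zero, so they are the increments of a function $g$ as above. Equation~\eqref{eq:cot} gives $\int_{Q_i}|\nabla g|^2=\Sigma_i$, and Stokes' theorem gives $\int_{Q_i}df\wedge dg=\sum_eI_ef_e=\Sigma_i$. By the Cauchy--Schwarz inequality, $\Sigma_i\le\int_{Q_i}|\nabla f|^2$. For the side $e$ shared by $Q_i$ and $Q_j$,
\begin{equation}
b_{ij}(f_i-f_j)^2\le2\sigma\tan\beta_e\big[(f_e-f_i)^2+(f_e-f_j)^2\big].
\end{equation}
Summing over edges gives $\E({\bm f})\le\sigma\sum_i\Sigma_i\le\sigma\D(f)$.

By Eq.~\eqref{eq:angle}, $\cos\beta_e\ge1/\sqrt{28}$. Hence the convex set $Q_i$ lies between concentric disks of radii $1/\sqrt{28}$ and $1$, and $\nu_i$ has density at most $1$ with respect to arc length. Such sets are uniformly bi-Lipschitz equivalent to a disk. The trace and Poincar\'e inequalities therefore give
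\begin{equation}
\int(f-\hat f_i)^2\,d\nu_i\le C\int_{Q_i}|\nabla f|^2,
\end{equation}
where $\hat f_i$ is the mean of $f$ on the central disk of radius $1/6$. This proves the second inequality in Eq.~\eqref{eq:transfer}. It also shows that $\nu_i$ has finite energy, because $\hat f_i$ is the integral of $f$ against a bounded density on $S^2$.
\end{proof}

For $\nu=\sum_i\mu_i\nu_i$, the law of total variance and Eq.~\eqref{eq:transfer} give
\begin{equation}\label{eq:var}
\Var_\nu(f)\le\Var_\mu({\bm f})+C\mu_{\max}\D(f).
\end{equation}
A $\D$-orthonormal family is mapped to a family that is admissible in Eq.~\eqref{eq:fan}. Therefore $S_N(\nu)\le\sum_{j\le N}x_j+CN\mu_{\max}$, and Theorem~\ref{th:maj}(a) follows from the next lemma.

\subsection{The optimal membrane}

\begin{lemma}\label{le:sphere}
Every probability measure $\nu$ of finite energy on $S^2$ satisfies $S_N(\nu)\ge s_N$ for all $N$.
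\end{lemma}

We use the strategy of proving convexity along geodesics in the space of K\"ahler metrics~\cite{Sem92,Che00,Ber17}. Densities are written in a local complex coordinate $w$, integrals are with respect to the area element of $w$, and $\rho_0$ is the density of $\omega$.

We need Chen's existence theorem for approximate geodesics~\cite{Che00}, which on the sphere reads as follows. Let $\nu$ have a smooth positive density. For each small $\epsilon>0$ there is a smooth real function $\Phi$ on $[0,1]\times S^2$ such that $\rho=\rho_0+\Phi_{w\bar w}$ is the positive density of a path $\nu_t$ from $\omega$ to $\nu$, and
\begin{equation}\label{eq:chen}
\ddot\Phi\,\rho-|\dot\Phi_w|^2=\epsilon\rho_0 .
\end{equation}
Moreover, $\rho/\rho_0$ is bounded above uniformly in $t$ and $\epsilon$. Dots denote derivatives in $t$.

\begin{proof}[Proof of Lemma~\ref{le:sphere}]
We may assume that $\nu$ has a smooth positive density. Indeed, average the rotated measures $g_*\nu$ over rotations $g$ distributed by the heat kernel of $SO(3)$. The result $\nu'$ has such a density. The law of total variance and Bessel's inequality bound $S_N(\nu')-S_N(\nu)$ from above by the average of $\|g_*\nu-\nu\|^2$, which tends to zero with the heat time.

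For a smooth positive density, $S_N$ is the sum of the inverses of the $N$ lowest nonzero eigenvalues $\Lambda$ of
\begin{equation}\label{eq:eig}
-4\phi_{w\bar w}=\Lambda\rho\,\phi .
\end{equation}
It is thus concave in $N$, while $s_N$ is linear between consecutive values $l(l+2)$, $l\ge0$. It suffices to treat $N=l(l+2)$. We take Chen's path and show that $S(t)=S_N(\nu_t)$ is convex up to an error of order $\epsilon$.

Fix $t\in(0,1)$ and let $v=-\dot\Phi_{\bar w}/\rho$. By the continuity equation, the time-dependent flow with velocity $v/2$ transports the measures along the path. The flow with velocity $iv$, frozen at time $t$, preserves $\nu_t$. For small complex $\zeta$, follow the second flow for a time ${\rm Im}\,\zeta$ and then the first for a time $2\,{\rm Re}\,\zeta$. This defines a smooth family of diffeomorphisms $X_\zeta$ with
\begin{equation}
(X_\zeta)_*\nu_t=\nu_{t+\zeta+\bar\zeta},\qquad X_\zeta(w)=w+\zeta v+O(|\zeta|^2).
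\end{equation}
At $\zeta=0$, every smooth $f$ then satisfies
\begin{equation}\label{eq:jet}
\partial_\zeta(f\circ X_\zeta)=vf_w,\qquad
\partial_\zeta\partial_{\bar\zeta}(f\circ X_\zeta)=|v|^2f_{w\bar w}+Yf,
\end{equation}
where $Y$ is a real vector field. The integral of the second expression against $\nu_t$ equals $\int f\ddot\rho=\int f_{w\bar w}\ddot\Phi$. By Eq.~\eqref{eq:chen},
\begin{equation}\label{eq:Y}
\int(Yf)\,\rho=\epsilon\int f_{w\bar w}\,\rho_0/\rho .
\end{equation}

Let $\phi$ be one of the first $N$ real nonconstant eigenfunctions of Eq.~\eqref{eq:eig}, chosen orthonormal in $L^2(\nu_t)$. Put $\eta_\zeta=(X_\zeta)_*(\phi\,\nu_t)$. The transported eigenfunctions are orthonormal and have mean zero for $\nu_{t+\zeta+\bar\zeta}$. Ky Fan's principle for the inverse Laplacian gives
\begin{equation}\label{eq:support}
S(t+\zeta+\bar\zeta)\ge\sum_\phi\|\eta_\zeta\|^2,\qquad\text{with equality at }\zeta=0 .
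\end{equation}

We calculate the Laplacian of the right-hand side at $\zeta=0$. There $\partial_\zeta\eta$ is the functional $f\mapsto\int f_w\,v\phi\rho$. For complex $f$ one has $\D(f)=4\int|f_w|^2$, and on the sphere every smooth $(1,0)$-form can be written as $f_w\,dw$. Hence $\|\partial_\zeta\eta\|^2=\frac14\int|v|^2\phi^2\rho^2$. The potential of $\eta_0$ is $\phi/\Lambda$, so that Eq.~\eqref{eq:jet} gives
\begin{equation}
\partial_\zeta\partial_{\bar\zeta}\|\eta\|^2=\frac12\int|v|^2\phi^2\rho^2+\frac2\Lambda\int\big(|v|^2\phi_{w\bar w}+Y\phi\big)\phi\rho .
\end{equation}
The terms containing $|v|^2$ cancel by Eq.~\eqref{eq:eig}. Using Eq.~\eqref{eq:Y} and $(\phi^2)_{w\bar w}\ge-\Lambda\rho\phi^2/2$, we are left with
\begin{equation}\label{eq:lap}
\partial_\zeta\partial_{\bar\zeta}\|\eta\|^2=\frac1\Lambda\int Y(\phi^2)\,\rho\ge-\frac\epsilon2\int\phi^2\,d\omega .
\end{equation}

The last integral is bounded uniformly in $t$ and $\epsilon$. Indeed, Korevaar's theorem~\cite{Kor93} states that the $j$th eigenvalue of any metric of unit area on $S^2$ is at most $Cj$. Thus $\D(\phi)\le CN$, which bounds $\Var_\omega(\phi)$. The $\omega$-mean of $\phi$ is then bounded too, because $\int\phi\,d\nu_t=0$ and $\rho/\rho_0$ is bounded.

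Consequently there is a constant $C'$, independent of $\epsilon$, with the following property. The continuous function $S(t)+C'\epsilon t^2$, viewed as a function of a complex variable with real part $t/2$, is touched from below at every interior point by a smooth function with positive Laplacian. It is therefore subharmonic, and hence convex in $t$.

Finally, take a $\D$-orthonormal basis $f^j$ of the spherical harmonics of degrees $1,\dots,l$. The sum $\sum_j(f^j)^2$ is the constant $s_N$, so that
\begin{equation}
S(t)\ge s_N-\sum_j\Big(\int f^jd\nu_t\Big)^2=s_N-O(t^2),\qquad S(0)=s_N .
\end{equation}
The convex function thus has nonnegative right derivative at $t=0$. It follows that $S_N(\nu)+C'\epsilon\ge s_N$, and we let $\epsilon\to0$.
\end{proof}

\subsection{Construction of optimal networks}

We next prove Theorem~\ref{th:maj}(b). The construction folds a regular lattice into a sphere, and uses short pendant paths to make the distribution of nodes conformally round.

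Take the honeycomb ($z=3$), square ($z=4$) or triangular ($z=6$) lattice with couplings $B/z$. Let $\Gamma$ be its translation group, and place the origin at a center of inversion. Fix a large integer $r$, and let $R$ be the smallest multiple of $r$ with $rR^2\ge n$. Write $du$ for the uniform probability measure on the torus $\mathbb T=\mathbb C/R\Gamma$. The Weierstrass function $\wp(u/R)$ of $\Gamma$ identifies the quotient of $\mathbb T$ by $u\mapsto-u$ conformally with $S^2$. Let $\psi\,du$ be the even probability measure whose image is $\omega$. Then $\psi$ is a fixed smooth function of $u/R$.

Choose an edge whose midpoint $a_0$ satisfies $2a_0\notin r\Gamma$. For each of the $(R/r)^2$ points $a\in a_0+r\Gamma$, subdivide the two edges with midpoints $\pm a$. Make each of the two new nodes the first node of a pendant path with $n_a$ nodes. All couplings remain equal to $B/z$. Now take the quotient by the inversion, dropping loops and adding the couplings of parallel edges. The result is connected and belongs to $\mathcal N(z,B)$. We require
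\begin{equation}
1\le n_a\le r^3\psi(a)+2 .
\end{equation}
For large $n$, the smallest such choice gives fewer than $n$ nodes. By convergence of Riemann sums, the largest gives at least $rR^2$. We can therefore arrange for exactly $n$ nodes.

To a vector ${\bm f}$ on this network we associate a function $G$ on $S^2$, linearly and in three steps.

First, lift ${\bm f}$ to the torus, which doubles its energy, and keep its values on the original lattice nodes. Average them over the $r^2$ translations in a fundamental parallelogram of $\Gamma/r\Gamma$. Each edge difference of the result is the mean of $r^2$ differences, of which at most two are across subdivided edges. These edges have twice the resistance of the others. By the Cauchy--Schwarz inequality, the averaged vector has energy at most $2(1+2/r^2)\E({\bm f})$ on the undecorated lattice.

Second, interpolate linearly on triangulated faces. The faces are regular polygons with $\beta_e=\pi/2-\pi/z$. By Eq.~\eqref{eq:cot}, the Dirichlet integral equals the lattice energy divided by $\sigma$.

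Third, take the even part, and call it $G$. It descends to $S^2$, where
\begin{equation}\label{eq:G1}
\D(G)\le(1+2/r^2)\,\E({\bm f})/\sigma .
\end{equation}

To compare norms, tile $\mathbb T$ by cells of $r\Gamma$, one around each point $a$. Assign the path at $a$ to the cell of $a$, and each lattice node of the quotient to a cell containing one of its lifts. For large $n$, a cell receives at most $r^3[\psi(u)+C/r]$ nodes, where $u$ is any of its points. If node $i$ is assigned to the cell of $u$, then $G(u)$ is a convex combination of values of ${\bm f}$ within graph distance $Cr^3$ of $i$. Thus $\sigma|f_i-G(u)|^2$ is at most a constant $C_r$, depending only on $r$, times the energy in that neighborhood. We use $f_i^2\le(1+1/r)G^2+(1+r)(f_i-G)^2$, average over the cell and sum over $i$. Since $rR^2/n\to1$ and $\psi$ is bounded,
\begin{equation}\label{eq:G2}
\frac1n\sum_if_i^2\le\int G^2\,d\omega+\frac Cr\int G^2\,du+\frac{C_r}{n\sigma}\,\E({\bm f}).
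\end{equation}

Apply this to an orthonormal family attaining the maximum in Eq.~\eqref{eq:fan}, with additive constants chosen so that $\int G^jd\omega=0$. By Eq.~\eqref{eq:G1}, the Gram matrix of the $G^j$ for $\D$ is at most $1+2/r^2$. The first terms on the right of Eq.~\eqref{eq:G2} therefore add up to at most $(1+2/r^2)s_N$.

The eigenvalues of the flat torus grow linearly with their index, so the $du$-variances of the $G^j$ add up to at most $C\ln(N+1)\le Cs_N$. Their squared $du$-means add up to at most $C$, by Bessel's inequality for the $\D$-bounded functional $G\mapsto\int G(1-\psi)\,du$. Altogether,
\begin{equation}
\sum_{j\le N}x_j\le(1+C/r)\,s_N+C_rN/n ,
\end{equation}
which gives Eq.~\eqref{eq:upper} for large $r$. \qed

\subsection{Kirchhoff indices and pulse response}

We now deduce Theorem~\ref{th:kf}. We use the Tomi\'c--Weyl theorem~\cite{Mar11}: an inequality between all partial sums of two nonincreasing sequences is preserved when a convex increasing function is applied to their terms.

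(a) Apply this to $x^p$ with uniform weights, and use Minkowski's inequality. For $p>1$, Eq.~\eqref{eq:lower} gives
\begin{equation}
\|x\|_p\ge\|(y_j)_{j<n}\|_p-Cn^{1/p-1}
\end{equation}
for every network. The networks of Eq.~\eqref{eq:upper} satisfy $\|x\|_p\le(1+\delta)\|y\|_p+C_\delta n^{1/p-1}$. For $p=1$ we take $N=n-1$ in Theorem~\ref{th:maj}. Let $\delta\to0$ so slowly that $C_\delta=o(\ln n)$. By Eq.~\eqref{eq:x}, the resulting sequence attains the lower bounds for all $p\ge1$.

(b) Along an optimal sequence each $x_j$ is bounded. Let $x^*$ be a termwise subsequential limit. Fatou's lemma gives $\|x^*\|_p\le\|y\|_p$. By Eq.~\eqref{eq:lower}, the partial sums of $x^*$ are at least those of $y$, and summation by parts gives $\sum_jy_j^{p-1}x^*_j\ge\|y\|_p^p$. Equality thus holds in H\"older's inequality, and $x^*=y$.

(c) Fix $\epsilon\in(0,1)$ and let $N=\lfloor c\epsilon/\mu_{\max}\rfloor$, with $c$ so small that $C\mu_{\max}\le\epsilon y_j$ for $j\le N$. By Eq.~\eqref{eq:lower},
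\begin{equation}
\sum_jF_h(x_j)\ge\sum_{j\le N}F_h\big((1-\epsilon)y_j\big)\ge(1-\epsilon)^2\sum_{j\le N}F_h(y_j).
\end{equation}
The full series $\sum_jF_h(y_j)$ is at least $c\min(h,1)$, and its tail beyond $N$ is at most $Ch/N$. The tail is negligible, because the hypotheses say that $(1+h)\mu_{\max}\to0$. Together with Eq.~\eqref{eq:Pavg}, this proves Eq.~\eqref{eq:minP}.

Conversely, Eq.~\eqref{eq:upper} bounds $\sum_jF_h(x_j)$ by $\sum_{j<n}F_h\big((1+\delta)y_j+C_\delta/n\big)$. Terms with $C_\delta/n\le\delta y_j$ are at most $(1+2\delta)^2F_h(y_j)$. For fixed $\delta$ the others add up to $O(h/n)$, which is negligible since $1/n\le\mu_{\max}$. Letting $\delta\to0$ slowly gives the matching upper bound. \qed

\section{Local Vulnerabilities and Small-World Networks}\label{sec:sw}

\subsection{The gain from shortcuts}

We now leave the planar class. Consider a connected network obtained from a member of $\mathcal N(z,B)$, not necessarily connected, by adding at most $q$ edges. These shortcuts may have any endpoints and any couplings, and they count toward neither $z$ nor $B$.

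\begin{theorem}\label{th:sw}
{\rm(a)} Let $3\le z\le\infty$. In any such network, every set $W$ of nodes with $\ell=\ln[|W|/(q+1)]\ge1$ contains a node $k$ with
\begin{equation}\label{eq:local}
\LL^\dagger_{kk}\ge\frac{\ell-C\ell^{2/3}}{4\pi\sigma}.
\end{equation}
{\rm(b)} Let $z\in\{3,4,6\}$ and $n/(q+1)\to\infty$. The minimum over such networks is
\begin{equation}\label{eq:sw}
\min\Kf_1=[1+o(1)]\,\frac{n^2}{4\pi\sigma}\ln\frac n{q+1}.
\end{equation}
\end{theorem}

Part (a) constrains the whole ranking of vulnerabilities, since $W$ may consist of any number of the least vulnerable nodes. Part (b) shows that halving the optimal planar $\Kf_1$ takes $n^{1/2+o(1)}$ shortcuts, however strong they are. By part (a), a bounded average vulnerability requires $q$ to be of order $n$.

\subsection{Nodes remote from all shortcuts}

Choose units with $\sigma=1$. Let $A$ be the set of endpoints of the shortcuts, or any single node if there are none. In this section $\E$ denotes the energy of the planar part. On vectors vanishing on $A$ it equals the energy of the whole network, and is therefore positive definite.

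For every probability vector $\mu$, zeros allowed, there are points $\xi_i$ in the unit ball of $\mathbb R^3$ with
\begin{equation}\label{eq:hersch}
\sum_i\mu_i\xi_i=0,\qquad\sum_i\mu_i|\xi_i|^2\ge1-C_0\mu_{\max},\qquad\E({\bm\xi})\le8\pi,
\end{equation}
where $C_0$ is an absolute constant. Indeed, the center of mass of any nonatomic probability measure on $S^2$ can be moved to the origin by a M\"obius transformation~\cite{Her70,Dou86}. Do this for $\sum_i\mu_i\nu_i$. Then apply Eqs.~\eqref{eq:transfer} and~\eqref{eq:var} to the three coordinate functions, whose Dirichlet integrals add up to $8\pi$.

If the planar part is disconnected, reduce its couplings slightly and join its components by weak edges. This preserves planarity and Eq.~\eqref{eq:angle}, and Eq.~\eqref{eq:hersch} passes to the limit by compactness.

For a nonempty set $U$ disjoint from $A$, define the capacity $\kappa(U)$ as the minimum of $\E({\bm\chi})$ over vectors equal to $1$ on $U$ and to $0$ on $A$. The minimizer takes values in $[0,1]$. Indicator functions show that
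\begin{equation}\label{eq:captriv}
\kappa(U)\le C\min(|U|,q+1).
\end{equation}
We also use the product rule $\E({\bm\chi}{\bm g})^{1/2}\le\E({\bm\chi})^{1/2}+\E({\bm g})^{1/2}$, valid when all $|\chi_i|,|g_i|\le1$.

\begin{lemma}\label{le:remote}
If $\ell=\ln[|W|/(q+1)]$ exceeds an absolute constant, there is a set $U\subset W\setminus A$ with $\kappa(U)\le C\ell^{-2/3}$ and $\ln|U|\ge\ell-C\ell^{2/3}$.
\end{lemma}

\begin{proof}
We first show how to split a set $U$ with $|U|\ge2C_0$. Take $\mu$ uniform on $U$ in Eq.~\eqref{eq:hersch}. Some coordinate of ${\bm\xi}$ has mean zero, mean square at least $1/6$ and modulus at most $1$. Its positive and negative parts then have means of at least $1/12$. Hence it is at least $1/24$ on a fraction at least $1/24$ of $U$, and the same holds for its negative.

Divide $[-1/24,1/24]$ into $K$ equal intervals. The interior of one of them contains the coordinate of at most $|U|/K$ nodes of $U$. Compose the coordinate with the function that equals $-1$ below this interval, equals $+1$ above it, and is linear on it. This gives a vector ${\bm g}$ with $\E({\bm g})^{1/2}\le CK$. The sets $U_\pm=\{i\in U:g_i=\pm1\}$ satisfy
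\begin{equation}\label{eq:sizes}
\frac1{24}\le\frac{|U_\pm|}{|U|}\le\frac{23}{24},\qquad|U_+|+|U_-|\ge(1-1/K)|U|.
\end{equation}

Let $\kappa=\kappa(U)$, with minimizer ${\bm\chi}$, and let $\kappa'=(\sqrt\kappa+CK)^2\ge\E({\bm\chi}{\bm g})$. Then
\begin{subequations}
\begin{align}
\kappa(U_+)+\kappa(U_-)&\le\kappa',\label{eq:capa}\\
\min_\pm\kappa(U_\pm)&\le(1/\kappa+1/\kappa')^{-1}.\label{eq:capb}
\end{align}
\end{subequations}
For Eq.~\eqref{eq:capa}, use the positive and negative parts of ${\bm\chi}{\bm g}$, whose energies add up to at most $\E({\bm\chi}{\bm g})$. For Eq.~\eqref{eq:capb}, use the two vectors ${\bm\chi}(1\pm t{\bm g})/(1+t)$. Their mean energy is at most $(\kappa+t^2\kappa')/(1+t)^2$, and we take $t=\kappa/\kappa'$.

Now start from $U=W\setminus A$, which contains at least half of $W$, and fix a large absolute constant $\kappa_0$. As long as $\kappa>\kappa_0$, Eq.~\eqref{eq:captriv} ensures that $|U|\ge2C_0$. We split $U$ with $K=\lceil\kappa^{1/4}\rceil$ and keep the part with the smaller capacity per node. By Eqs.~\eqref{eq:sizes} and~\eqref{eq:capa}, the capacity per node grows by a factor of at most $1+C\kappa^{-1/4}$. For large $\kappa_0$, the capacity itself is therefore multiplied by at most $47/48$.

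Since $\kappa$ decreases geometrically, the product of the factors $1+C\kappa^{-1/4}$ is bounded. Hence $\kappa(U)/|U|\le C(q+1)/|W|$ throughout. Applying this to the last set that is split, if there is one, we find that the process ends with
\begin{equation}
\kappa(U)\le\kappa_0,\qquad|U|\ge c\,e^\ell .
\end{equation}

Finally we perform $\lceil\ell^{2/3}\rceil$ further splittings with $K=1$, keeping each time the part of smaller capacity. By Eq.~\eqref{eq:capb}, each step raises $1/\kappa$ by at least $(\sqrt{\kappa_0}+C)^{-2}$. Each step divides $|U|$ by at most $24$, so that $|U|$ stays above $2C_0$ for large $\ell$. The resulting set has the stated properties.
\end{proof}

\subsection{Local vulnerabilities}

We prove Theorem~\ref{th:sw}(a) by testing the stability of a maximizer with Eq.~\eqref{eq:hersch}. This use of Hersch's functions goes back to the proof of Onofri's inequality~\cite{Ono82}.

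We may assume that $\ell$ is large, since otherwise the right-hand side of Eq.~\eqref{eq:local} is negative for large $C$. Take $U$ from Lemma~\ref{le:remote}, with minimizer ${\bm\chi}$. By the product rule there is a number $\gamma\le8\pi(1+C\ell^{-1/3})$ such that
\begin{equation}\label{eq:gamma}
\E({\bm\chi}{\bm\xi})\le(1-1/\ell)\,\gamma
\end{equation}
for every ${\bm\xi}$ as in Eq.~\eqref{eq:hersch}.

Write $\bar f=n^{-1}\sum_if_i$. Among vectors vanishing on $A$, let ${\bm f}$ maximize
\begin{equation}
\Psi({\bm f})=\ln\sum_{k\in U}e^{f_k-\bar f}-\frac{\E({\bm f})}{2\gamma}.
\end{equation}
Let $\mu$ be the probability vector on $U$ with $\mu_k\propto e^{f_k}$. The second variation of $\Psi$ gives $\Var_\mu({\bm g})\le\E({\bm g})/\gamma$ for all ${\bm g}$ vanishing on $A$. Take ${\bm\xi}$ for this $\mu$, and sum over the three components ${\bm g}$ of ${\bm\chi}{\bm\xi}$. Equations~\eqref{eq:hersch} and~\eqref{eq:gamma} yield $1-C_0\mu_{\max}\le1-1/\ell$. Some $k\in U$ thus has $\mu_k\ge1/(C_0\ell)$.

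On the other hand, $\Psi({\bm f})\ge\Psi(0)=\ln|U|$, and the Cauchy--Schwarz inequality gives $(f_k-\bar f)^2\le\LL^\dagger_{kk}\E({\bm f})$. Hence
\begin{equation}
\ln\mu_k=f_k-\bar f-\frac{\E({\bm f})}{2\gamma}-\Psi({\bm f})\le\frac\gamma2\,\LL^\dagger_{kk}-\ln|U| .
\end{equation}
It follows that $\LL^\dagger_{kk}\ge(2/\gamma)\ln[|U|/(C_0\ell)]\ge(\ell-C\ell^{2/3})/4\pi$, which is Eq.~\eqref{eq:local}. \qed

\subsection{Optimal small-world networks}

It remains to prove Theorem~\ref{th:sw}(b). Now let $\ell=\ln[n/(q+1)]$. By part (a), the $j$th smallest of the $\LL^\dagger_{kk}$ is at least
\begin{equation}
\frac1{4\pi\sigma}\Big[\ln\frac j{q+1}-C\ell^{2/3}\Big],
\end{equation}
the bound being trivial when the logarithm is less than $1$. Summing over $j$ and using $\ln n!\ge n\ln n-n$ gives the lower bound in Eq.~\eqref{eq:sw}.

For the upper bound, let $K=\lceil\ell\rceil$. If $q<K$, then $\ln n=[1+o(1)]\ell$, and the planar networks of Theorem~\ref{th:kf}(a) suffice. Otherwise, divide the nodes into $\lfloor q/K\rfloor$ blocks whose sizes differ by at most one. Each size $n'$ satisfies $\ln n'=[1+o(1)]\ell$. On each block put a network from Theorem~\ref{th:kf}(a).

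In each block, choose $K$ terminals independently and uniformly at random. Inject a unit current at a node $k$ of the block and extract $1/K$ at each terminal. Averaged over $k$ and over the terminals, the dissipated energy is
\begin{equation}
\Big(1+\frac1K\Big)\frac{\Kf_1({\rm block})}{n'^2}=[1+o(1)]\,\frac\ell{4\pi\sigma}.
\end{equation}
Fix terminals for which the average over $k$ is no larger than this.

Select one terminal $o$ and join it to all other terminals of all blocks, by fewer than $q$ shortcuts of coupling $B$. Continuing the currents to $o$ costs an energy of at most $1/B$. By Thomson's principle, the mean resistance distance to $o$ is at most $[1+o(1)]\ell/(4\pi\sigma)$. This mean equals $n^{-2}\Kf_1+\LL^\dagger_{oo}\ge n^{-2}\Kf_1$, which proves Eq.~\eqref{eq:sw}. \qed

\section{Conclusion}\label{sec:end}

We have determined the asymptotic minimum of every generalized Kirchhoff index with $p\ge1$ for planar networks with maximal coordination number $3$, $4$ or $6$ and a given coupling budget per node. Although the indices may rank two given networks differently, they have a common asymptotic optimum. Its conductivity is that of a regular lattice and its low-lying spectrum is that of a round sphere. For slow balanced pulses and the damping-weighted measure of Eq.~\eqref{eq:P}, this optimum cannot be improved at leading order by adding inertia, nor by redistributing damping as long as each node holds a vanishing share of it. With $q=o(n)$ shortcuts, the logarithm $\ln n$ in the optimal $\Kf_1$ becomes $\ln[n/(q+1)]$, with the same prefactor.

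The lower bounds hold for all coordination numbers, but we have shown them to be sharp only for these three. Without any restriction on the number of neighbors, they place the triangular construction asymptotically within a factor $(2\sqrt3/\pi)^p\simeq1.103^p$ of the optimal $\Kf_p$. Our results do not give the sharp constants for $p>1$ in that case, or in the presence of shortcuts. They also do not address frequency deviations at finite pulse duration, or perturbations beyond the linear regime.

\begin{thebibliography}{99}
\bibitem{Bam12} B. Bamieh, M. R. Jovanovi\'c, P. Mitra, and S. Patterson, IEEE Trans. Autom. Control {\bf 57}, 2235 (2012).
\bibitem{Sia16} M. Siami and N. Motee, IEEE Trans. Autom. Control {\bf 61}, 4055 (2016).
\bibitem{Poo17} B. K. Poolla, S. Bolognani, and F. D\"orfler, IEEE Trans. Autom. Control {\bf 62}, 6209 (2017).
\bibitem{Tyl18} M. Tyloo, T. Coletta, and Ph. Jacquod, Phys. Rev. Lett. {\bf 120}, 084101 (2018).
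\bibitem{Tyl19} M. Tyloo and Ph. Jacquod, {\it Global robustness vs. local vulnerabilities in complex synchronous networks}, arXiv:1905.03582 (2019).
\bibitem{Wat98} D. J. Watts and S. H. Strogatz, Nature {\bf 393}, 440 (1998).
\bibitem{Gho08} A. Ghosh, S. Boyd, and A. Saberi, SIAM Rev. {\bf 50}, 37 (2008).
\bibitem{Spi07} D. A. Spielman and S.-H. Teng, Linear Algebra Appl. {\bf 421}, 284 (2007).
\bibitem{Plu20} M. Pl\"umer, arXiv:2004.03230 (2020).
\bibitem{Kel11} J. A. Kelner, J. R. Lee, G. N. Price, and S.-H. Teng, Geom. Funct. Anal. {\bf 21}, 1117 (2011).
\bibitem{Ami18} O. Amini and D. Cohen-Steiner, Comment. Math. Helv. {\bf 93}, 203 (2018).
\bibitem{Jon00} J. Jonasson and O. Schramm, Electron. Commun. Probab. {\bf 5}, 85 (2000).
\bibitem{Dem04} A. Dembo, Y. Peres, J. Rosen, and O. Zeitouni, Ann. Math. {\bf 160}, 433 (2004), Sec.~9.
\bibitem{Duf68} R. J. Duffin, J. Combin. Theory {\bf 5}, 258 (1968).
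\bibitem{Ken02} R. Kenyon, Invent. Math. {\bf 150}, 409 (2002).
\bibitem{Her70} J. Hersch, C. R. Acad. Sci. Paris A {\bf 270}, 1645 (1970).
\bibitem{Mor96} C. Morpurgo, Geom. Funct. Anal. {\bf 6}, 146 (1996).
\bibitem{Lau98} R. S. Laugesen and C. Morpurgo, J. Funct. Anal. {\bf 155}, 64 (1998).
\bibitem{Kle93} D. J. Klein and M. Randi\'c, J. Math. Chem. {\bf 12}, 81 (1993).
\bibitem{Mar11} A. W. Marshall, I. Olkin, and B. C. Arnold, {\it Inequalities: Theory of Majorization and Its Applications}, 2nd ed. (Springer, New York, 2011).
\bibitem{Kub66} R. Kubo, Rep. Prog. Phys. {\bf 29}, 255 (1966).
\bibitem{Sem92} S. Semmes, Amer. J. Math. {\bf 114}, 495 (1992).
\bibitem{Che00} X. X. Chen, {\it The space of K\"ahler metrics}, J. Differential Geom. {\bf 56}, 189 (2000).
\bibitem{Ber17} R. J. Berman and B. Berndtsson, J. Amer. Math. Soc. {\bf 30}, 1165 (2017).
\bibitem{Kor93} N. Korevaar, J. Differential Geom. {\bf 37}, 73 (1993).
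\bibitem{Dou86} A. Douady and C. J. Earle, Acta Math. {\bf 157}, 23 (1986).
\bibitem{Ono82} E. Onofri, Commun. Math. Phys. {\bf 86}, 321 (1982).
\end{thebibliography}

\end{document}
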